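# Single-outcome Confounding Can Point Identify Causal Effects in Studies with Factor-structured Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that use dependence among outcomes to address unobserved confounding usually assume that the treatment is confounded only through factors that the outcomes share. We keep additive effects and a factor model for the untreated outcomes, and we drop all restrictions on treatment assignment.

Our main result concerns a binary treatment and $q\ge 2m+3$ outcomes with $m$ continuous, light-tailed factors and independent errors whose characteristic functions have no zeros. If the treatment depends on at least three of the errors, in any manner, then for almost every loading matrix all $q$ effects are point identified. No external instrument, null control, sparsity condition or sensitivity parameter is used, and three cannot be lowered to two. If the treatment depends on none of the errors, the ignorance region is the $m$-dimensional one obtained by assuming shared confounding, unless the two arms are exact translates of each other.

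For general treatments with linear effects, and under a rank condition on the loadings, second moments identify the effects up to a hyperboloid once the bias cannot be attributed to the factors and two outcomes. We also give a nonparametric result with null controls, and confidence sets with sharp rates under shared confounding.

## 1 Introduction

When a study records many outcomes, a confounder that affects several of them also makes them correlated. Zheng, Wu, D'Amour and Franks (2022) turn this into a sensitivity analysis. Under their *factor confounding* assumption, the vector of biases lies in the span of the factor loadings of the residual covariance. One sensitivity parameter then bounds every effect.

The main threat to this reasoning, which they emphasize, is a *single-outcome confounder*: a cause of the treatment and of only one outcome. Such a variable creates no correlation between outcomes in the population, so it appears to leave nothing to detect. Their remedy is to specify its strength by hand, outcome by outcome.

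In this paper we show that single-outcome confounders do leave a trace, because the treatment is their common effect. Adjusting for the treatment makes them dependent, and this dependence can determine the causal effects. We work with additive effects, a rank condition on the loadings and unrestricted assignment, and we establish three things.

1. Second moments confine the effects to an explicit hyperboloid whenever the bias cannot be attributed to the factors and at most two outcomes (Theorem 1).
2. With a binary treatment, independent errors and regularity conditions, dependence of the treatment on three errors point identifies all effects for almost every loading matrix (Theorem 2).
3. In the same setting, if factor confounding is true, then not assuming it leaves the ignorance region unchanged, apart from one observable exception (Theorem 3).

Within this model, factor confounding is therefore a case in which identification fails, and it need not be assumed in order to be used.

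After discussing related work in Section 1.1, we state the model in Section 2 and the identification results in Section 3. Section 4 gives a worked example and counterexamples. Section 5 treats calibration and inference. Proofs are in Appendix A.

### 1.1 Related Literature

Most multi-outcome methods assume that the shared latent variables suffice to remove confounding. This includes the bounds of Zheng et al. (2022) and Kang et al. (2023), adjustment through null controls or sparsity (Wang et al., 2017), proximal inference (Miao et al., 2018) and parallel outcomes (Zhou et al., 2024). Yu et al. (2025) allow some invalid proxies but require others to be valid. Ishimaru (2026) allows selection on the error of one specified period of a panel. We allow selection on all errors at once.

That selection alters a factor structure is classical (Aitken, 1934; Thomson and Ledermann, 1939). Dai et al. (2025) characterize covariance ranks under linear selection in Gaussian models and use them to learn causal graphs. Evans and Didelez (2015) use independence in the population to undo selection in discrete models.

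The closest work on effects uses covariance restrictions as instruments (Hausman and Taylor, 1983; Gabaix and Koijen, 2024). For a regressor that is a weighted average of the outcomes, Qian (2023) shows that uncorrelated errors determine the coefficients up to two roots. He also shows that identification fails once unknown factors are present. His two roots are the analogue without factors of our hyperboloid, and Theorem 2 restores point identification in the presence of unknown factors. Identification through non-Gaussianity (Hoyer et al., 2008; Lewbel et al., 2024) relies on a linear treatment equation. We have no treatment equation, and our factors and errors may be Gaussian.

Our proofs use the uniqueness ideas of Anderson and Rubin (1956) and the characteristic function arguments of Kotlarski (1967), Székely and Rao (2000) and Bonhomme and Robin (2010). Trigonometric factors of the kind we exploit also appear in the study of location mixtures (Bordes et al., 2006).

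## 2 Setup

Let $Y$ be a vector of $q$ outcomes and $T$ a scalar treatment with variance $\sigma^2\in(0,\infty)$. We suppress observed covariates. Every statement can be read conditionally on them, with all parameters depending on their value.

**Assumption 1 (Factor-structured outcomes).** We observe $Y=Y(T)$, where
$$Y(t)=\tau t+Z,\qquad Z=\mu+\Gamma U+\epsilon. \tag{1}$$
Here $U\in\mathbb R^m$, $m\ge1$, is centered with identity covariance. The error $\epsilon$ is centered and uncorrelated with $U$, with positive definite diagonal covariance $\Delta$.

The conditional law of $T$ given $(U,\epsilon)$ is unrestricted. A single-outcome confounder of $Y_j$ is part of $\epsilon_j$. We say that *factor confounding* holds if $\epsilon$ is independent of $(U,T)$.

**Assumption 2 (Rank condition).** After any three rows of $\Gamma$ are deleted, two disjoint sets of rows of rank $m$ remain.

The usual condition of Anderson and Rubin (1956) deletes one row. Assumption 2 holds for almost every $\Gamma$ when $q\ge2m+3$.

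**Assumption 3 (Independent errors).** The variables $U,\epsilon_1,\dots,\epsilon_q$ are mutually independent. The characteristic function $\varphi_j$ of $\epsilon_j$ has no real zeros. For every $a\ne0$, $a'U$ has no atoms.

The coordinates of $U$ may be dependent. The last condition prevents a discrete treatment from being a factor itself.

We consider two ignorance regions.

- $\mathcal I_2$ is the set of $\tilde\tau$ with $\mathrm{Cov}(Y-\tilde\tau T)\in\mathcal F_m$. Here $\mathcal F_m$ is the set of matrices $\tilde\Gamma\tilde\Gamma'+\tilde\Delta$, with $\tilde\Gamma$ any $q\times m$ matrix and $\tilde\Delta$ diagonal and nonnegative.
- $\mathcal I\subseteq\mathcal I_2$ is the set of $\tilde\tau$ for which $Y-\tilde\tau T$ is distributed as $\tilde\mu+\tilde\Gamma\tilde U+\tilde\epsilon$. Here $\tilde U,\tilde\epsilon_1,\dots,\tilde\epsilon_q$ are independent, centered and square integrable, and $\mathrm{Cov}(\tilde U)=I_m$.

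Because assignment is unrestricted, these are the effects compatible with the observed law under uncorrelated and independent errors, respectively. We do not require the competing representations to satisfy the rank or regularity conditions.

For a set $K$ of outcomes, let $\mathbb R^K$ be the vectors supported on $K$, and define
$$V_K=\mathrm{col}(\Gamma)+\mathbb R^K,\qquad \mathcal V=\bigcup_{|K|\le2}V_K .$$
A vector is in $\mathcal V$ if it agrees with a vector in the span of the loadings on all but two outcomes. We write $V_j$ for $V_{\{j\}}$ and $e_j$ for the $j$th coordinate vector. Subscripts $K$ and $-K$ keep and delete the rows in $K$.

## 3 Identification with Multiple Outcomes

### 3.1 The Trace of Single-outcome Confounding

Let $\check\tau=\mathrm{Cov}(Y,T)/\sigma^2$ be the effect computed under no unobserved confounding, and let $\Sigma=\mathrm{Cov}(Y-\check\tau T)$ be the residual covariance. The scaled bias is $b=\sigma(\check\tau-\tau)=\mathrm{Cov}(Z,T)/\sigma$. For any candidate $\tilde\tau$, with $\tilde b=\sigma(\check\tau-\tilde\tau)$, we have $\mathrm{Cov}(Y-\tilde\tau T)=\Sigma+\tilde b\tilde b'$. In particular,
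$$\Sigma=L+\Delta,\qquad L:=\Gamma\Gamma'-bb'. \tag{2}$$

Under factor confounding, $b=\Gamma\rho$ with $\rho=\mathrm{Cor}(U,T)$. The negative term is then absorbed, since $L=\Gamma_0\Gamma_0'$ with $\Gamma_0=\Gamma(I-\rho\rho')^{1/2}$. This $\Gamma_0$ is the loading matrix of Zheng et al. (2022). When $b\notin\mathrm{col}(\Gamma)$, the matrix $L$ instead has a negative eigenvalue.

Let $\mathcal B=\sigma(\check\tau-\mathcal I_2)$ be the set of biases compatible with the second moments.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $b\notin\mathcal V$, then $\Delta$ and $L$ are identified, and*
$$\mathcal B=\Big\{\Gamma\alpha\pm\sqrt{1+\|\alpha\|^2}\;b:\ \alpha\in\mathbb R^m\Big\}. \tag{3}$$

*(b) If $b\in\mathcal V$, and $b$ is not $\Gamma\rho$ for a unit vector $\rho$, then $\mathcal I_2\subseteq\tau+\mathcal V$.*

*(c) If $b=\Gamma\rho$ with $\|\rho\|<1$, then $\mathcal B=\bigcup_jV_j$.*

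The set (3) is a two-sheeted hyperboloid of dimension $m$, even if every outcome has its own confounders. It excludes zero, so the data refute unconfoundedness without a null control. Equivalently, $\Sigma\notin\mathcal F_m$, so they also refute factor confounding with $m$ factors.

### 3.2 Binary Treatments

Now let $T\in\{0,1\}$ and $p=P(T=1)$. We say that the treatment *depends on at least three errors* if there is no set $K$ with $|K|\le2$ such that $P(T=1\mid U,\epsilon)$ is almost surely a function of $(U,\epsilon_K)$. Our main result is the following.

**Theorem 2.** *Let $T$ be binary and let Assumptions 1 and 3 hold.*

*(a) Fix the joint law of $(U,\epsilon,T)$, with $q\ge2m+3$ and $Ee^{c\|U\|}<\infty$ for some $c>0$. If the treatment depends on at least three errors, then $\mathcal I=\{\tau\}$ for Lebesgue almost every $\Gamma$ and all $\mu,\tau$.*

*(b) Let $\Gamma$ be any matrix satisfying Assumption 2. If $\tilde\tau\in\mathcal I$ and $\tilde\tau\ne\tau$, then there are a set $K$ with $|K|\le2$ and a function $\psi$ such that $\tilde\tau-\tau\in V_K$ and*
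$$E\big[Te^{is'(Z-\mu)}\big]=\psi(\Gamma's,\,s_K)\prod_{j\notin K}\varphi_j(s_j)\qquad\text{for all }s\in\mathbb R^q. \tag{4}$$
*In particular, $\mathcal I=\{\tau\}$ whenever $b\notin\mathcal V$.*

*(c) Two models that satisfy Assumptions 1–3 and give the same law of $(Y,T)$ have the same number of factors.*

Equation (4) is the form that the law of the treated units takes when the treatment depends only on $(U,\epsilon_K)$. Part (b) thus says that identification can fail only when the data look like factor confounding outside two outcomes. Part (a) says that, for almost all loadings, this appearance is never misleading. By part (c), $m$ need not be known.

The binary treatment enters as follows. If $\tau$ and $\tau+h$ both fit the data, then $Z$ and $Z-hT$ both follow factor models, and they agree modulo integer multiples of $h$. For $h\notin\mathcal V$, we show that this agreement forces their means to differ by an integer multiple of $h$. But the means differ by $ph$, with $0<p<1$.

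The next result describes the cost of not assuming factor confounding when it is true.

**Theorem 3.** *Let $T$ be binary, let Assumptions 1–3 hold, and suppose that factor confounding holds. If $Y-\check\tau T$ is not independent of $T$, then*
$$\mathcal I=\check\tau+\mathrm{col}(\Gamma).$$
*Otherwise $\mathcal I$ is the union of this set and the $q$ coordinate lines through $\check\tau$.*

The displayed set is the ignorance region of Zheng et al. (2022) before their sensitivity parameter is bounded. Here it is obtained with every assignment mechanism admitted as a competitor. The exception occurs when the two arms are exact translates, and it adds only explanations in which a single outcome is biased.

### 3.3 Null Control Outcomes

Null controls remain useful when they have their own confounders.

**Corollary 1.** *In the setting of Theorem 1(a), suppose that $\tau_{\mathcal C}=0$ and that $L_{\mathcal{CC}}$ has rank $m+1$. Then*
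$$\tau=\check\tau-L_{\cdot\mathcal C}L_{\mathcal{CC}}^{\dagger}\check\tau_{\mathcal C},$$
*where $\dagger$ denotes the pseudoinverse.*

This is the correction of Zheng et al. (2022), with $\Gamma_0\Gamma_0'$ replaced by the indefinite matrix $L$.

Null controls also allow us to drop the linear factor model. Let $N$ be a separate vector of null controls, and let $U$ take values in any standard Borel space. We treat the law of $(U,N)$ as known. Under standard conditions it is identified, up to relabeling $U$, from three conditionally independent blocks of $N$ (Hu and Schennach, 2008; Allman et al., 2009). That step does not involve the treatment.

**Theorem 4.** *Let $T$ be binary and $Y=\tau T+Z$, with $E\|Z\|<\infty$. Suppose that:*

1. *$N,Z_1,\dots,Z_q$ are independent given $U$, and the conditional characteristic functions of the $Z_j$ have no real zeros;*
2. *$E[g(U)\mid N]=0$ implies $g(U)=0$ for integrable $g$;*
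3. *no integer-valued integrable function $k$ satisfies $E[T\mid N]=E[k(U)\mid N]$.*

*Let $\tilde\tau$ be such that $N$ and the coordinates of $Y-\tilde\tau T$ are independent given some $\tilde U$, where $(\tilde U,N)$ has the law of $(U,N)$. Then $\tilde\tau$ and $\tau$ differ on a set $K$ of at most two outcomes. If $K\neq\emptyset$, then $E[T\mid N,Z_{-K}]=E[g(U)\mid N,Z_{-K}]$ for some integrable $g$.*

The treatment may depend on every null control and every untreated outcome. Condition 3 involves only known laws. By condition 2, it holds in the usual case in which $N$ is independent of $T$ given $U$ and $0<P(T=1\mid U)<1$.

## 4 Examples

**A probit assignment.** Let $m=1$, $q=6$ and $\Gamma=(1,\dots,1)'$. Let $U,\epsilon_1,\dots,\epsilon_6,\eta$ be independent standard normal variables, and set $T=1\{\epsilon_1+\epsilon_2+\epsilon_3+\eta>0\}$. Then $b=(1,1,1,0,0,0)'/\sqrt{2\pi}$, so each of the first three naive effects has bias about $0.80$. None of it comes from the shared factor.

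The residual covariances among the first three outcomes equal $1-1/(2\pi)$, and all other off-diagonal entries equal $1$. Since $b\notin\mathcal V$, second moments place $\tau$ on a hyperbola. By Theorem 2(b), the full law determines it.

**Two errors do not suffice.** Let $B_1,B_2,C$ be independent Bernoulli variables with means $2/3$, $1/3$ and $3/4$, independent of $U$ and the other errors. Put $\epsilon_j=B_j-EB_j$ for $j=1,2$, and $T=B_1(1-B_2)C$. The pair $(B_1-T,B_2+T)$ has the law of $(B_2,B_1)$. Hence $\tau+e_1-e_2\in\mathcal I$ for every $\Gamma$.

**Some loadings must be excluded.** In the first example, take $T=1\{U+\eta>0\}$, and then redraw the treatment with probability $P(T=1\mid Z)$. The observed law is unchanged, so $\mathcal I$ contains a line. The new propensity is strictly increasing in $\sum_jZ_j$ and depends on all six errors. Thus "almost every" cannot be replaced by "every" in Theorem 2(a).

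**Some restriction on the treatment is needed.** If $(U,\epsilon,T)$ is jointly Gaussian, then every $Y-\tilde\tau T$ is Gaussian, and $\mathcal I=\mathcal I_2$. The whole hyperboloid survives.

## 5 Calibration and Inference

### 5.1 Calibrating the Strength of Confounding

Without factor confounding, a natural sensitivity parameter is $R^2_{T\sim Z}$, the fraction of treatment variance linearly explained by the untreated outcomes. It is at most the fraction linearly explained by $(U,\epsilon)$. Assume in this subsection that $\Sigma$ is nonsingular.

**Corollary 2.** *(a) In the setting of Theorem 1(a), the smallest value of $R^2_{T\sim Z}$ over $\mathcal I_2$ is $1-\lambda_{\min}(\Delta^{-1}\Sigma)$, which is positive.*

*(b) In the first case of Theorem 3, the largest squared bias of $a'\check\tau$ over $\mathcal I$, subject to $R^2_{T\sim Z}\le r<1$, is*
$$\frac1{\sigma^2}\,\frac r{1-r}\;a'\Gamma_0\big\{I+(\Gamma_0'\Delta^{-1}\Gamma_0)^{-1}\big\}\Gamma_0'a .$$

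In the probit example, part (a) gives $R^2_{T\sim Z}\ge0.248$, while the true value is about $0.273$. Part (b) has the form of the bound of Zheng et al. (2022). Its additional term reflects the error with which the outcomes measure the factors.

### 5.2 Estimation

Under an observable relevance condition, the effects have a closed form. The construction uses a product of residuals as an instrument, in the spirit of Lewbel (1997). Let $R=Y-EY-\check\tau(T-ET)$.

**Proposition 1.** *Let Assumption 1 hold, with $U,\epsilon_1,\dots,\epsilon_q$ independent and finite sixth moments of $(Y,T)$. Let $A$ and $B$ be disjoint sets of $m+2$ outcomes such that $\Sigma_{AB}$ has rank $m+1$. Let $u$ and $v$ span its left and right null spaces, and put $Q=(u'R_A)(v'R_B)$. If $\mathrm{Cov}(T,Q)\ne0$, then*
$$\tau=\mathrm{Cov}(Y,Q)/\mathrm{Cov}(T,Q).$$
*With $n$ independent observations, the plug-in estimator that uses the last singular vectors of $\hat\Sigma_{AB}$ is $\sqrt n$-consistent and asymptotically normal.*

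The treatment need not be binary here. The relevance condition can fail even when Theorem 2 applies, as it does in the probit example.

### 5.3 Confidence Sets

We can also make inferences without knowing which case of Theorem 1 holds. Let $S$ be the covariance matrix of $(T,Y)$ and $\hat S$ its sample version. Over any class with uniformly bounded fourth moments, Chebyshev's inequality gives $r_n=O(n^{-1/2})$ such that $\|\hat S-S\|\le r_n$ with probability at least $1-\gamma$. Matrix distances are in operator norm. For a compact set $\Theta$, define
$$\hat{\mathcal I}=\Big\{\tilde\tau\in\Theta:\ \mathrm{dist}\big(\widehat{\mathrm{Cov}}(Y-\tilde\tau T),\mathcal F_m\big)\le(1+\|\tilde\tau\|^2)\,r_n\Big\}.$$

**Theorem 5.** *On the event $\|\hat S-S\|\le r_n$, the set $\hat{\mathcal I}$ contains $\mathcal I_2\cap\Theta$. Under Assumptions 1 and 2, the following hold for large $n$, with constants that may depend on the true law.*

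*(a) If $b\notin\mathcal V$, then on that event every point of $\hat{\mathcal I}$ is within $Cn^{-1/2}$ of $\mathcal I_2$.*

*(b) If $b=\Gamma\rho$ with $\|\rho\|<1$, the same holds with $Cn^{-1/4}$.*

*(c) Consider any confidence set that covers $\tau$ with probability at least $1-\gamma$ in all Gaussian models near a given Gaussian model of type (b). Under that model, with probability at least $1-2\gamma$, it contains a point at distance at least $cn^{-1/4}$ from $\mathcal I_2$, for some $c>0$.*

The slower rate arises because weak single-outcome confounding changes the bias at first order but violates the factor structure only at second order.

## 6 Discussion

A factor analysis of confounding combines a model for the outcomes with a restriction on assignment. For a binary treatment under Assumptions 1–3, the outcome model does nearly all of the identifying work. When assignment depends only on the factors, the usual ignorance region can be recovered without assuming so, apart from the exception in Theorem 3. When it depends on three or more errors and the factors have light tails, the effects are generically point identified.

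The results rest on additive effects and on errors that are independent in the population. Appendix B shows that some heterogeneity can be allowed, but that unrestricted heterogeneity destroys identification. We have not classified all mechanisms that depend on exactly one or two errors, although Theorem 2(b) confines their ignorance regions. Our confidence sets use only second moments. Efficient estimation in the full generality of Theorem 2 remains open.

## Appendix A: Theory

### A.1 Preliminary Lemmas

For a set $J$ of outcomes, let $d(J)=\dim(\mathrm{col}(\Gamma)\cap\mathbb R^J)$. Under Assumption 2, $d(J)=m-\mathrm{rank}(\Gamma_{-J})$.

**Lemma 1.** *Under Assumption 2:*

*(i) If $d(J)\ge1$, then $|J|\ge2d(J)+3$.*

*(ii) If $|K|\le2$, then $|J|>2\dim(V_K\cap\mathbb R^J)$ for every nonempty $J$ disjoint from $K$.*

*(iii) Let $W=\mathrm{col}[\Gamma,x]$. If $x\notin\mathcal V$, then $|J|>2\dim(W\cap\mathbb R^J)$ for every nonempty $J$. If $x\notin\bigcup_jV_j$, the weak inequality holds.*

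*Proof.* (i) Delete three rows, as many as possible from $J$. Each of the two remaining row sets of rank $m$ contains at least $d(J)$ rows of $J$. Since $d(J)\ge1$, all three deleted rows were in $J$.

(ii) Setting the coordinates in $K$ to zero maps $\mathrm{col}(\Gamma)\cap\mathbb R^{J\cup K}$ onto $V_K\cap\mathbb R^J$. The latter therefore has dimension at most $d(J\cup K)$. If this is positive, apply (i) to $J\cup K$.

(iii) Let $r=\dim(W\cap\mathbb R^J)\le d(J)+1$. If $r\ge2$, then (i) gives $|J|\ge2r+1$. If $r=1$, take a nonzero vector of $W\cap\mathbb R^J$. If it lies in $\mathrm{col}(\Gamma)$, it has at least five nonzero entries by (i). Otherwise it is a nonzero multiple of $x$ modulo $\mathrm{col}(\Gamma)$. It then has at least three nonzero entries under the first hypothesis, and at least two under the second. ∎

**Lemma 2.** *Let Assumption 2 hold, and suppose that*
$$\Gamma\Gamma'-bb'+\Delta=\tilde\Gamma\tilde\Gamma'-\tilde b\tilde b'+\tilde\Delta,$$
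*where $\tilde\Gamma$ is $q\times m$ and $\tilde\Delta$ is diagonal. Let $J=\{j:\tilde\Delta_{jj}\ne\Delta_{jj}\}$. Then $|J|\le2$. If $J\ne\emptyset$, then $b,\tilde b\in V_J$. If $b=0$, then $|J|\le1$.*

*Proof.* Assume $J\neq\emptyset$. Put $G=[\Gamma,\tilde b]$, $\tilde G=[\tilde\Gamma,b]$ and $D=\tilde\Delta-\Delta$, so that $GG'-\tilde G\tilde G'=D$. The rows outside $J$ have the same Gram matrix in $G$ and $\tilde G$. After multiplying $\tilde G$ on the right by an orthogonal matrix, we may assume $\tilde G_{-J}=G_{-J}$.

Let $M\subseteq\mathbb R^{m+1}$ be the span of these common rows, and let $r=\dim M^\perp$. For $j\in J$, the $j$th rows of $G$ and $\tilde G$ have equal inner products with the common rows, and hence equal projections on $M$. The nonsingular matrix $D_{JJ}$ is therefore a difference of two Gram matrices of vectors in $M^\perp$. This gives $|J|\le2r$.

Also $\dim M\ge\mathrm{rank}(\Gamma_{-J})$, so $r\le d(J)+1$. Lemma 1(i) now forces $d(J)=0$, $r=1$ and $|J|\le2$. Thus $G_{-J}$ has rank $m$, and both $G_{-J}$ and $\tilde G_{-J}$ have column space $\mathrm{col}(\Gamma_{-J})$. This space contains $\tilde b_{-J}$ and $b_{-J}$.

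If $b=0$, then $\tilde G$ has rank at most $m$, so all its rows lie in $M$. Then $D_{JJ}$ has rank at most one. ∎

**Lemma 3.** *Let $W\supseteq\mathbb R^K$ be a subspace with $|J|>2\dim(W\cap\mathbb R^J)$ for every nonempty $J$ disjoint from $K$. Let $\varphi_j,\tilde\varphi_j$ be characteristic functions of centered variables with finite variance, and suppose that no $\varphi_j$ has a real zero. If $\prod_j\varphi_j(s_j)=\prod_j\tilde\varphi_j(s_j)$ on $W^\perp$, then $\tilde\varphi_j=\varphi_j$ for all $j\notin K$.*

*Proof.* For $j\notin K$ we have $e_j\notin W$, so $s_j$ takes every real value on $W^\perp$. Hence $\tilde\varphi_j$ has no zeros. The continuous logarithm $f_j=\log(\varphi_j/\tilde\varphi_j)$ is twice continuously differentiable, with $f_j(0)=f_j'(0)=0$. Moreover, $\sum_{j\notin K}f_j(s_j)=0$ on $W^\perp$.

Fix $s\in W^\perp$, and let $J=\{j\notin K:f_j''(s_j)\ne0\}$. Differentiating twice gives
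$$\sum_{j\in J}f_j''(s_j)v_jw_j=0\qquad\text{for all }v,w\in W^\perp .$$
The coordinate projection of $W^\perp$ on $\mathbb R^J$ has dimension $|J|-\dim(W\cap\mathbb R^J)$. A nondegenerate bilinear form on $\mathbb C^J$ vanishes identically on its complex span, so this dimension is at most $|J|/2$. By hypothesis, $J$ must be empty. Thus every $f_j''$ vanishes, and $f_j=0$. ∎

### A.2 Proof of Theorem 1

Let $\tilde b\in\mathcal B$, with $\Sigma+\tilde b\tilde b'=\tilde\Gamma\tilde\Gamma'+\tilde\Delta$, and let $J$ be as in Lemma 2.

Suppose first that $J=\emptyset$ and $b\notin\mathrm{col}(\Gamma)$. Then $L=\tilde\Gamma\tilde\Gamma'-\tilde b\tilde b'$ has rank $m+1$. Hence $\mathrm{col}[\tilde\Gamma,\tilde b]=\mathrm{col}(L)=\mathrm{col}[\Gamma,b]$, and $\tilde b=\Gamma\alpha+\beta b$ for some $\alpha,\beta$.

(a) Lemma 2 gives $J=\emptyset$, so $\Delta$ and $L$ are identified, and $\tilde b$ has the form just found. Put $H=\mathrm{diag}(I_m,-1)$ and $w=(\alpha',\beta)'$. Then
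$$L+\tilde b\tilde b'=[\Gamma,b](H+ww')[\Gamma,b]',\qquad \det(H+ww')=\beta^2-1-\|\alpha\|^2. \tag{5}$$
The matrix $H+ww'$ has at least $m$ positive eigenvalues. It is therefore positive semidefinite of rank at most $m$ exactly when its determinant vanishes. This proves both inclusions in (3).

(b) If $J\ne\emptyset$, Lemma 2 gives $\tilde b-b\in V_J$. If $J=\emptyset$ and $b\in V_K\setminus\mathrm{col}(\Gamma)$, then $\tilde b\in\mathrm{col}[\Gamma,b]\subseteq V_K$. If $J=\emptyset$ and $b=\Gamma\rho$ with $\|\rho\|\ne1$, then $L$ has rank $m$ and column space $\mathrm{col}(\Gamma)$. In that case $L+\tilde b\tilde b'$ has rank at most $m$ only if $\tilde b\in\mathrm{col}(\Gamma)$.

(c) Here $\Sigma=\Gamma_0\Gamma_0'+\Delta$, and $\Gamma_0$ satisfies Assumption 2. Apply Lemma 2 with $(\Gamma_0,0)$ in place of $(\Gamma,b)$. It gives $|J|\le1$. Together with the last case of (b), this shows $\mathcal B\subseteq\bigcup_jV_j$.

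Conversely, let $\tilde b=\Gamma_0\alpha+x$. Expansion gives
$$\Gamma_0\Gamma_0'+\tilde b\tilde b'=\Gamma_1\Gamma_1'+\frac{xx'}{1+\|\alpha\|^2},\qquad \Gamma_1=\Big(\Gamma_0+\frac{x\alpha'}{1+\|\alpha\|^2}\Big)(I+\alpha\alpha')^{1/2}. \tag{6}$$
If $x$ has at most one nonzero entry, then $xx'$ is diagonal, and $\tilde b\in\mathcal B$. ∎

### A.3 Proof of Theorem 2

We prove (b) and (c) first, under Assumption 2. Let $\tilde\tau\in\mathcal I$, $h=\tilde\tau-\tau$ and $\tilde Z=Z-hT$. Tildes mark the components of the factor representation of $\tilde Z$, whose mean is $\mu-ph$. Since $T$ is binary,
$$e^{is'Z}-e^{is'\tilde Z}=(1-e^{-ih's})\,Te^{is'Z}.$$
Multiplying by $e^{-is'\mu}$ and taking expectations gives
$$\varphi_U(\Gamma's)\prod_j\varphi_j(s_j)-e^{-iph's}\varphi_{\tilde U}(\tilde\Gamma's)\prod_j\tilde\varphi_j(s_j)=(1-e^{-ih's})\,E\big[Te^{is'(Z-\mu)}\big]. \tag{7}$$
The right side vanishes whenever $h's\in2\pi\mathbb Z$. When $h's=0$, the variables $s'Z$ and $s'\tilde Z$ coincide, so
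$$\|\Gamma's\|^2+s'\Delta s=\|\tilde\Gamma's\|^2+s'\tilde\Delta s. \tag{8}$$
By Assumption 3, $|\varphi_U(t)|<1$ for $t\ne0$, since otherwise $t'U$ would have countable support.

*Step 1: $h\in\mathcal V$.* Suppose not. Since $\sigma h=b-\tilde b$, Lemma 2 gives $\tilde\Delta=\Delta$. By (8), $\Gamma'$ and $\tilde\Gamma'$ have the same kernel on $h^\perp$.

Let $W=\mathrm{col}[\Gamma,h]$. On $W^\perp$, equation (7) reduces to $\prod_j\varphi_j(s_j)=\prod_j\tilde\varphi_j(s_j)$. Lemmas 1(iii) and 3 give $\tilde\varphi_j=\varphi_j$ for every $j$. Cancelling these factors in (7) yields
$$\varphi_U(\Gamma's)=e^{-iph's}\varphi_{\tilde U}(\tilde\Gamma's)\qquad\text{whenever }h's\in2\pi\mathbb Z. \tag{9}$$

Because $h\notin\mathrm{col}(\Gamma)$, the map $\Gamma'$ sends $h^\perp$ onto $\mathbb R^m$. So does $\tilde\Gamma'$, which has the same kernel there. We can therefore choose $s$ with $h's=2\pi$ and $\tilde\Gamma's=0$. Then (9) reads $\varphi_U(\Gamma's)=e^{-2\pi ip}$. This has modulus one, so $\Gamma's=0$ and $e^{-2\pi ip}=1$. That contradicts $0<p<1$.

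*Step 2: comparison outside two outcomes.* Let $J$ be as in Lemma 2. If $J\ne\emptyset$, put $K=J$. Otherwise use Step 1 to choose $K$ with $|K|\le2$ and $h\in V_K$. In both cases $h\in V_K$, and $\tilde\Delta$ agrees with $\Delta$ outside $K$.

For $s\in V_K^\perp$, we have $s_K=0$, $\Gamma's=0$ and $h's=0$. Equation (8) then gives $\tilde\Gamma's=0$. Hence (7) gives equality of the two products on $V_K^\perp$. By Lemmas 1(ii) and 3,
$$\mathrm{col}(\tilde\Gamma)\subseteq V_K,\qquad\tilde\varphi_j=\varphi_j\quad(j\notin K). \tag{10}$$

*Step 3: proof of (b).* Let $h\ne0$, and divide (7) by $\prod_{j\notin K}\varphi_j(s_j)$. By (10), the left side is unchanged when an element of $V_K^\perp$ is added to $s$. So is $1-e^{-ih's}$. Therefore
$$E\big[Te^{is'(Z-\mu)}\big]\Big/\prod_{j\notin K}\varphi_j(s_j)$$
has the same invariance on the dense set where $h's\notin2\pi\mathbb Z$. By continuity it has it everywhere. Since $V_K^\perp$ is the kernel of $s\mapsto(\Gamma's,s_K)$, this proves (4).

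Differentiating the ratio at zero along $v\in V_K^\perp$ gives $v'\mathrm{Cov}(Z,T)=0$. Hence $b\in V_K$, which proves the last assertion of (b).

*Step 4: proof of (c).* Steps 1 and 2 allow $h=0$. Suppose $\mathrm{rank}(\tilde\Gamma)<m$. Since $\Gamma_{-K}$ has rank $m$, there is an $s$ with $s_K=0$, $\tilde\Gamma's=0$ and $\Gamma's\ne0$. Rescale it by a nonzero number so that $h's\in\{0,2\pi\}$. Then (7) and (10) give $|\varphi_U(\Gamma's)|=1$, a contradiction. If two models as in (c) had different numbers of factors, we could apply this argument with the larger model as the true one.

*Step 5: proof of (a).* Assumption 2 holds for almost every $\Gamma$, and (4) remains true when $K$ is enlarged. By (b), it suffices to fix a pair $K$ and show that (4) fails for almost every $\Gamma$. Define
$$F(t,s)=E\big[Te^{it'U+is'\epsilon}\big]\Big/\prod_{j\notin K}\varphi_j(s_j),$$
and let $g(t,s)$ be its gradient with respect to $s_{-K}$. Neither function depends on $\Gamma$, $\mu$ or $\tau$. The function $g$ is continuous. It is real analytic in $t$, because $E[(1+\|\epsilon\|)e^{c\|U\|}]<\infty$.

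If $g$ vanished identically, we would have
$$E\big[Te^{it'U+is'\epsilon}\big]=E\big[Te^{it'U+is_K'\epsilon_K}\big]\prod_{j\notin K}\varphi_j(s_j).$$
The same identity holds with $1$ in place of $T$. So $\epsilon_{-K}$ would be independent of $(U,\epsilon_K,T)$, and the propensity would be a function of $(U,\epsilon_K)$. This is excluded by hypothesis.

By continuity, we can therefore choose $(t_0,s_0)$ with $g(t_0,s_0)\ne0$ and $(s_0)_K\ne0$. Let $g_1$ be the real or imaginary part of $g$, chosen to be nonzero at this point.

If (4) holds, then $s\mapsto F(\Gamma's,s)$ is constant along $V_K^\perp$. Differentiating in those directions shows that $g_1(\Gamma's_0,s_0)\in\mathrm{col}(\Gamma_{-K})$. Hence all minors of order $m+1$ of
$$\big[\Gamma_{-K},\ g_1(\Gamma's_0,s_0)\big]$$
vanish. These minors are real analytic functions of $\Gamma\in\mathbb R^{q\times m}$.

At least one of them is not identically zero. Since $q-2\ge m+1$, we can choose $\Gamma_{-K}$ so that $[\Gamma_{-K},g_1(t_0,s_0)]$ has rank $m+1$. Since $(s_0)_K\ne0$, we can then choose $\Gamma_K$ so that $\Gamma's_0=t_0$. A nonzero real analytic function vanishes only on a null set, which completes the proof. ∎

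### A.4 Proof of Theorem 3

For each $\alpha$,
$$Y-(\tau+\Gamma\alpha)T=\mu+\Gamma(U-\alpha T)+\epsilon .$$
Nonzero linear combinations of $U-\alpha T$ have no atoms. After this factor is centered and standardized, the representation again satisfies all hypotheses of the theorem, with the same $\mathrm{col}(\Gamma)$. Thus $\tau+\mathrm{col}(\Gamma)\subseteq\mathcal I$, and any point of this set may be taken as the true effect.

We have $b=\Gamma\rho$, so the set contains $\check\tau$. Also $\|\rho\|<1$, since otherwise $\rho'U$ would be an affine function of $T$. By Theorem 1(c) and the change of true effect just described, any further point of $\mathcal I$ can be written as $\tau+ce_j$ with $c\ne0$.

The proof of Theorem 1(c) shows that the set $J$ of Lemma 2 has at most one element. If $J=\{k\}$, then $e_j\in V_k$, so $k=j$ by Lemma 1(i). Step 2 of Section A.3 therefore applies with $K=\{j\}$, and $\tilde\varphi_l=\varphi_l$ for $l\ne j$. By (8), we may rotate $\tilde U$ so that $\tilde\Gamma_{-j}=\Gamma_{-j}$. Let $w'$ be the $j$th row of $\Gamma-\tilde\Gamma$.

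As $s$ varies, $(t,u)=(\tilde\Gamma's,s_j)$ ranges over $\mathbb R^{m+1}$. Compute the characteristic function of $\tilde Z$ from both representations, using the independence of $\epsilon$ and $(U,T)$. This gives
$$E\,e^{it'U+iu(w'U-cT)}=\varphi_{\tilde U}(t)\;e^{-ipcu}\,\tilde\varphi_j(u)/\varphi_j(u).$$
Hence $U$ is independent of $w'U-cT$. The variable
$$\exp\{2\pi i(w'U-cT)/c\}=\exp(2\pi iw'U/c)$$
is both a function of $U$ and independent of $U$, so it is constant. Assumption 3 forces $w=0$. Thus $T$ is independent of $U$, and hence of $Z$. It follows that $\tau=\check\tau$, that $Y-\check\tau T$ is independent of $T$, and that the further point lies on a coordinate line through $\check\tau$.

Conversely, suppose that $Y-\check\tau T$ is independent of $T$, and take $\check\tau$ as the true effect. Dividing the characteristic functions of $Z$ in the two arms by $\prod_j\varphi_j$ shows that $U$ is independent of $T$. Replacing $\epsilon_j$ by $\epsilon_j-c(T-p)$ then shows that $\check\tau+ce_j\in\mathcal I$. ∎

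### A.5 Proof of Theorem 4

Let $h=\tilde\tau-\tau$, with support $K$, and let $\tilde Z=Z-hT$. Write $\varphi_j(\cdot\mid u)$ and $\tilde\varphi_j(\cdot\mid u)$ for the conditional characteristic functions in the two representations.

If $h's\in2\pi\mathbb Z$, then $e^{is'Z}=e^{is'\tilde Z}$. Condition on $N$, and use condition 2 and the common law of $(U,N)$ and $(\tilde U,N)$. For almost every $u$,
$$\prod_j\varphi_j(s_j\mid u)=\prod_j\tilde\varphi_j(s_j\mid u)\qquad\text{whenever }h's\in2\pi\mathbb Z. \tag{11}$$
One null set suffices for all $s$, by continuity and separability. In particular, $\tilde\varphi_j=\varphi_j$ for $j\notin K$.

Suppose $|K|\ge3$, and fix such a $u$. By (11), no $\tilde\varphi_j$ has a zero. For $j\in K$, let $f_j(x)$ be the continuous logarithm of $\varphi_j/\tilde\varphi_j$ at $x/h_j$, with $f_j(0)=0$. Then $\sum_{j\in K}f_j(x_j)=0$ whenever $\sum_{j\in K}x_j=0$.

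For distinct $j,j',l\in K$, this gives $f_j(x)=-f_l(-x)=f_{j'}(x)$. The common function is odd and, by the same identity with three nonzero arguments, additive. It therefore equals $ik(u)x$ for a constant $k(u)$. Taking $h's=2\pi$ in (11) shows that $k(u)\in\mathbb Z$. Differentiation at zero gives
$$h_jk(u)=E[Z_j\mid U=u]-E[\tilde Z_j\mid\tilde U=u].$$
So $k$ is measurable and integrable, and $E[T\mid N]=E[k(U)\mid N]$. This contradicts condition 3.

If $K\ne\emptyset$, choose $j\in K$, and let $h_jg(u)$ be the right side of the last display. The vectors $(U,N,Z_{-K})$ and $(\tilde U,N,Z_{-K})$ have the same law. Conditioning $h_jT=Z_j-\tilde Z_j$ on $(N,Z_{-K})$ gives the final assertion. ∎

### A.6 Proof of Corollaries 1 and 2 and Proposition 1

*Corollary 1.* The matrices $L$, $L_{\cdot\mathcal C}$ and $L_{\mathcal{CC}}$ all have rank $m+1$. So the first two have the same column space, which contains $b$, and the last two have the same kernel. Write $\check\tau-\tau=L_{\cdot\mathcal C}x$. Then $\check\tau_{\mathcal C}=L_{\mathcal{CC}}x$, and the formula follows. ∎

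*Corollary 2.* For a candidate bias $\tilde b$, we have $R^2_{T\sim Z}=\tilde b'(\Sigma+\tilde b\tilde b')^{-1}\tilde b$. Equivalently, $1/(1-R^2_{T\sim Z})=1+\|w\|^2$, where $w=\Sigma^{-1/2}\tilde b$.

(a) Every $\tilde b\in\mathcal B$ satisfies $I+ww'\succeq\Sigma^{-1/2}\Delta\Sigma^{-1/2}$. Hence $1+\|w\|^2\ge\lambda:=1/\lambda_{\min}(\Delta^{-1}\Sigma)$. The matrix $\Sigma^{-1/2}L\Sigma^{-1/2}$ has $m$ positive eigenvalues and one negative eigenvalue, which is $1-\lambda$. Take $w$ along the corresponding eigenvector, with $\|w\|^2=\lambda-1$. Then $L+\tilde b\tilde b'$ is positive semidefinite of rank $m$, so the bound is attained.

(b) The candidates are $\tilde b=\Gamma_0\alpha$ with $\alpha'\Gamma_0'\Sigma^{-1}\Gamma_0\alpha\le r/(1-r)$. The Woodbury identity gives $(\Gamma_0'\Sigma^{-1}\Gamma_0)^{-1}=I+(\Gamma_0'\Delta^{-1}\Gamma_0)^{-1}$. The result follows from the Cauchy–Schwarz inequality and its equality case. ∎

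*Proposition 1.* Let $G=[\Gamma,b]$. By (2), $\Sigma_{AB}=G_AHG_B'$. The rank condition forces both $G_A$ and $G_B$ to have full column rank, so $u'G_A=0$ and $v'G_B=0$. Since $R=\Gamma U+\epsilon-b(T-ET)/\sigma$, we obtain $Q=(u'\epsilon_A)(v'\epsilon_B)$.

This product of independent centered variables is uncorrelated with $U$. It is uncorrelated with each $\epsilon_j$, because $j$ is missing from $A$ or from $B$. Hence $\mathrm{Cov}(Y,Q)=\tau\,\mathrm{Cov}(T,Q)$.

Zero is a simple eigenvalue of $\Sigma_{AB}\Sigma_{AB}'$ and of $\Sigma_{AB}'\Sigma_{AB}$, and the ratio does not depend on the signs of $u$ and $v$. The estimator is therefore locally a smooth function of sample moments of order at most three, and the delta method applies. ∎

### A.7 Proof of Theorem 5

We use the following case of the base packing theorem of Edmonds (1965). A matrix $G$ of rank $k$ has two disjoint sets of $k$ independent rows if and only if $|J|\ge2\{k-\mathrm{rank}(G_{-J})\}$ for every set $J$ of rows. The quantity in braces equals $\dim(\mathrm{col}(G)\cap\mathbb R^J)$.

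On the stated event, the sample and population covariances of $Y-\tilde\tau T$ differ by at most $(1+\|\tilde\tau\|^2)r_n$. This proves coverage. It also shows that each $\tilde\tau\in\hat{\mathcal I}$ has bounded $\tilde b$, with $\Sigma+\tilde b\tilde b'$ within $\zeta=Cn^{-1/2}$ of some $\tilde\Gamma\tilde\Gamma'+\tilde\Delta\in\mathcal F_m$.

(a) Put $L^*=\tilde\Gamma\tilde\Gamma'-\tilde b\tilde b'$. It has rank at most $m+1$, and its off-diagonal entries are within $\zeta$ of those of $L$. By Lemma 1(iii) and Edmonds' theorem, for each $j$ there are disjoint sets $A,B$ of size $m+1$, avoiding $j$, with $L_{AB}$ nonsingular. For small $\zeta$,
$$L^*_{jj}=L^*_{jB}(L^*_{AB})^{-1}L^*_{Aj},$$
and the same formula holds for $L$. Its right side uses only off-diagonal entries, so $\|L^*-L\|=O(\zeta)$.

Thus $L^*$ has rank $m+1$, its nonzero singular values are bounded below, and its column space contains $\tilde b$. Writing $\tilde b=L^*x$ with $x$ bounded gives $\tilde b=Lx+O(\zeta)=\Gamma\alpha+\beta b+O(\zeta)$. Since $L+\tilde b\tilde b'$ is within $O(\zeta)$ of a matrix of rank at most $m$, (5) gives $\beta^2-1-\|\alpha\|^2=O(\zeta)$. So $\tilde b$ is within $O(\zeta)$ of (3).

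(b) For $|A|=m+1$, let $\ell_A(x)=\det[\Gamma_0,x]_A$, which is linear in $x$. For disjoint $A$ and $B$, the $(A,B)$ minor of $\Sigma+\tilde b\tilde b'$ equals $\ell_A(\tilde b)\ell_B(\tilde b)$. This minor vanishes on $\mathcal F_m$, so its absolute value is at most $C'\zeta$.

Let $M$ be the common kernel of those $\ell_A$ with $|\ell_A(\tilde b)|\le\sqrt{C'\zeta}$. There are finitely many possible families of such forms, so $\mathrm{dist}(\tilde b,M)=O(\sqrt\zeta)$. For $x\in M$, the matrix $[\Gamma_0,x]$ does not have two disjoint sets of $m+1$ independent rows. Lemma 1(iii) and Edmonds' theorem then give $x\in\bigcup_jV_j=\mathcal B$.

(c) Write $b=\Gamma_0\alpha$, and put $x=\delta(e_1+e_2)$. Let $P_\delta$ be the Gaussian law with the original means, $\sigma$ and $\check\tau$, and with residual covariance $\Sigma-xx'/(1+\|\alpha\|^2)$. By (6), $P_\delta$ arises from a model with effect $\tau_\delta=\tau-x/\sigma$, loadings $\Gamma_1$ and error covariance $\Delta$. For small $\delta$, this model satisfies Assumptions 1 and 2.

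The Kullback–Leibler divergence between $P_\delta^n$ and $P_0^n$ is $O(n\delta^4)$. Take $\delta$ to be a sufficiently small multiple of $n^{-1/4}$. By Pinsker's inequality, the total variation distance is then at most $\gamma$. The confidence set therefore contains $\tau_\delta$ with $P_0^n$-probability at least $1-2\gamma$.

By Lemma 1(i), $e_1+e_2$ lies outside the finite union of subspaces $\bigcup_jV_j$. The distance from $\tau_\delta$ to $\mathcal I_2=\tau+\bigcup_jV_j$ is thus a positive multiple of $\delta$. ∎

## Appendix B: Relaxations of the Model

**Integer-valued treatments.** Step 1 of Section A.3 uses only that $T$ is integer-valued and $ET\notin\mathbb Z$, since these make the left side of (7), with $p=ET$, vanish when $h's\in2\pi\mathbb Z$ and give the final contradiction. If $b\notin\mathcal V$, formula (3) shows that $\tilde\tau-\tau\notin\mathcal V$ for every $\tilde\tau\in\mathcal I_2\setminus\{\tau\}$. Hence, under Assumptions 1–3, $b\notin\mathcal V$ gives point identification for every such treatment.

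**Heterogeneity unrelated to assignment.** Let $T$ be binary and $Y(1)-Y(0)=\tau+\xi$. Suppose that $\xi$ is centered and square integrable, has independent coordinates, and is independent of $(U,\epsilon,T)$. The errors $\epsilon+T\xi$ are uncorrelated with one another and with $U$. Theorems 1 and 5 therefore apply to the average effect $\tau$.

Proposition 1 also remains valid, with $Q=\{u'(\epsilon+T\xi)_A\}\{v'(\epsilon+T\xi)_B\}$. On expanding $\mathrm{Cov}(Z_j+T\xi_j,Q)$, independence removes every term except
$$E[\xi_j\,u'\xi_A]\,E[T\,v'\epsilon_B]+E[\xi_j\,v'\xi_B]\,E[T\,u'\epsilon_A].$$
Both terms vanish, because $E[T\,u'\epsilon_A]=\sigma u'b_A=0$ and likewise for $B$. We do not claim Theorem 2 in this larger model.

**Unrestricted heterogeneity.** Suppose that the errors are independent standard logistic variables, independent of $U$, and that $P(T=1\mid Z)\ge\kappa>0$. The density $f$ of $Z$ satisfies $f(z-h)\ge e^{-\|h\|_1}f(z)$. For small $h$, the shifted density therefore dominates the observed subdensity of the control arm.

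Assign the difference to the unobserved $Y(0)$ of the treated units, and leave the joint law of $(Y(1),T)$ unchanged. Both potential outcomes still follow factor models and the observed law is the same, but the average effect has changed by $-h$. Some restriction linking the two potential outcomes is therefore necessary.
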